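\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Convergence rate of the proximal gradient method\\ for arbitrary extrapolation weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Proximal Gradient (PG) method is often run with backtracking, varying extrapolation weights, and a re-update step that keeps the objective from increasing. Xu, Akrotirianakis and Chakraborty proved that this method converges linearly when the regularizer is strongly convex. This paper determines the rate. For every admissible sequence of step sizes and weights, we compute an exponent from a scalar recursion and bound the error in terms of it. We then show that, for every such sequence with large condition numbers, this exponent is the worst-case one up to absolute constants. The main part of the upper bound needs only quadratic growth. We also give a condition under which the re-update can be dropped. As a consequence, the accelerated rate holds for weights that vary arbitrarily in an interval, with step sizes that may both increase and decrease.

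\medskip\noindent\textbf{Keywords} Proximal gradient method $\cdot$ Extrapolation $\cdot$ Backtracking $\cdot$ Quadratic growth $\cdot$ Linear convergence $\cdot$ Lower bounds
\end{abstract}

\section{Introduction}
Many learning problems, including the binary and multi-class huberized support vector machines (HSVMs), minimize the sum of a smooth convex loss and a simple convex regularizer. The PG method with extrapolation is a standard solver for them. Its $k$-th iteration has two parameters, an inverse step size $L_k$ and an extrapolation weight $\omega_{k-1}$. In practice these rarely follow a fixed formula, since backtracking changes $L_k$ and restarts set some weights to zero.

Xu, Akrotirianakis and Chakraborty \cite[Theorem 1]{XAC} gave a convergence theorem for this situation. They assume that the gradient of the loss is $L$-Lipschitz and that the regularizer is $\mu$-strongly convex. They allow any $L_k\le L$ passing the usual descent test and any $\omega_{k-1}\le\sqrt{L_{k-1}/L_k}$, and they redo a step without extrapolation if it increases the objective. Their conclusion is $\|u^k-u^*\|\le C\tau^k$ for some $\tau<1$. The proof gives $1-\tau$ of order $(\mu/L)^3$, whatever the weights are.

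In this paper, we find how the rate depends on the whole sequence $\{(L_k,\omega_{k-1})\}$.

\subsection{Related work}
The accelerated rate $1-\Theta(\sqrt{\mu/L})$ is classical for specially chosen weights \cite{Nes}. Calatroni and Chambolle \cite{CC} obtain it with backtracking, using weights prescribed by a recursion. Constant weights with a fixed step are treated under quadratic growth by Aujol, Dossal, Labarri\`ere and Rondepierre \cite{ADLR}, and under strong convexity by Li and Wang \cite{LW}. Pokutta and Stellato \cite{PS} determine the exact asymptotic rate for Nesterov's constant weight.

For the weights of FISTA \cite{BT}, linear convergence under strong convexity is known, also for restarted and monotone variants; see \cite{BCLS,WP,ZY}. Fercoq and Qu \cite{FQ} bound the contraction of FISTA over a restart cycle of any length. Resetting the momentum when the objective increases goes back to \cite{OC,GB}.

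Less is known for general weights. Attouch and Cabot \cite{AC} derive rates for general sequences satisfying regularity conditions. Wen, Chen and Pong \cite{WCP} prove linear convergence under an error bound when the weights stay below a threshold, which is one for convex problems. Barr\'e, Taylor and d'Aspremont \cite{BTA} show that, on smooth strongly convex problems, all weights in $[0,1]$ retain the rate of the gradient method. To our knowledge, no earlier result gives the correct order of the exponent for every sequence of weights.

\subsection{Contributions}
We attach to the parameters two explicit sums $\Lambda_k$ and $Q_k$; see \eqref{eq:exponent}. The first measures the effect of extrapolation. The second equals $k\mu/L$ for a fixed step $1/L\le1/\mu$. In the setting of \cite{XAC}, and for large $L_k/\mu$, we prove that the worst-case relative error is
\[
\exp\big(-\Theta(\Lambda_k+Q_k)+O(1)\big)
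\]
for \emph{every} admissible sequence of parameters, with absolute implied constants. The upper bound with exponent $\Lambda_k$ holds under quadratic growth alone. It uses neither a unique minimizer nor a global Lipschitz constant.

We also treat the method without re-update. For the fixed step $1/L$, the same two-sided estimate holds whenever $\omega_k\le1/(2-\omega_{k-1})$. For variable steps, we obtain acceleration for arbitrary weights in an interval. An example shows that the upper bound is false if the re-update is dropped and nothing is assumed about the weights.

Our constants are not optimized. For the particular weights studied in \cite{Nes,CC,ADLR,FQ}, those works give better ones.

\subsection{Structure of the paper}
Section \ref{sec:alg} describes the method and states the results. Section \ref{sec:ex} evaluates the exponent in examples, and section \ref{sec:con} concludes. The longer proofs are in the appendix.

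\section{Algorithm and convergence analysis}\label{sec:alg}
We first recall the method and define the exponent. We then state the upper bounds and the matching lower bounds.

\subsection{Overview of the PG method}
Consider
\begin{equation}\label{eq:prob}
\min_{u\in\mathbb R^d}\ \xi(u)\equiv\xi_1(u)+\xi_2(u),
\end{equation}
where $\xi_1$ is convex and differentiable, and $\xi_2$ is proper, closed and convex. A closed convex constraint can be included in $\xi_2$. We assume that the solution set $U^*$ is nonempty and write $\xi^*$ for the optimal value.

Start from $u^{-1}=u^0\in\operatorname{dom}\xi$ and $L_0>0$. For $k\ge1$, the PG method sets
\begin{equation}\label{eq:pg}
\begin{aligned}
\hat u^{k-1}&=u^{k-1}+\omega_{k-1}(u^{k-1}-u^{k-2}),\\
u^k&=\arg\min_u\ \langle\nabla\xi_1(\hat u^{k-1}),u\rangle+\tfrac{L_k}2\|u-\hat u^{k-1}\|^2+\xi_2(u).
\end{aligned}
\end{equation}
We call the parameters \emph{admissible} if $L_k>0$ and $0\le\omega_{k-1}\le\sqrt{L_{k-1}/L_k}$. A \emph{run} is a sequence generated by \eqref{eq:pg} with admissible parameters such that
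\begin{equation}\label{eq:test}
\xi_1(u^k)\le\xi_1(\hat u^{k-1})+\langle\nabla\xi_1(\hat u^{k-1}),u^k-\hat u^{k-1}\rangle+\tfrac{L_k}2\|u^k-\hat u^{k-1}\|^2 .
\end{equation}
The parameters may depend on the iterates in any way. A run is \emph{monotone} if $\{\xi(u^k)\}$ is nonincreasing.

The \emph{re-update} of \cite{XAC} discards a step with $\xi(u^k)>\xi(u^{k-1})$ and repeats it with $\omega_{k-1}=0$. Throughout, the parameters and the test \eqref{eq:test} refer to the step that is kept. A step with $\omega_{k-1}=0$ cannot increase $\xi$, so the method with re-update produces a monotone run.

\subsection{The rate exponent}
Our upper bounds assume quadratic growth on the initial level set: for some $\mu>0$,
\begin{equation}\label{eq:qg}
\xi(u)-\xi^*\ge\tfrac\mu2\dist(u,U^*)^2\quad\text{whenever }\xi(u)\le\xi(u^0).
\end{equation}
This holds if $\xi_2$ is $\mu$-strongly convex. Define
\begin{equation}\label{eq:sigma}
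\eta_k=\sqrt{\frac\mu{L_k}},\qquad
\beta_k=\omega_{k-1}\sqrt{\frac{L_k}{L_{k-1}}}\in[0,1],\qquad
\sigma_0=1,\quad\sigma_k=\frac{\beta_k\sigma_{k-1}+\eta_k}{1+\eta_k},
\end{equation}
and
\begin{equation}\label{eq:exponent}
\Lambda_k=\sum_{j=1}^k\eta_j\sigma_j(1-\sigma_j),\qquad Q_k=\sum_{j=1}^k\min\{\eta_j^2,1\}.
\end{equation}
One can view $\sigma_k$ as the speed of a particle that is driven toward speed one and slowed by the factors $\beta_k$. Strong damping gives $\sigma_k\approx0$ and weak damping gives $\sigma_k\approx1$. In both cases $\Lambda_k$ grows slowly. Related sums of products of the weights appear in \cite{AC}.

We write $\delta_k=\eta_k(1-\sigma_k)$ and $r_k=\sigma_k\delta_k$, so that $\delta_0=r_0=0$ and $\Lambda_k=r_1+\dots+r_k$.

\begin{proposition}\label{prop:sigma}
For admissible parameters, the following hold.
\begin{enumerate}
\item[(a)] For $k\ge1$, we have $\sigma_k\in[0,1]$, $\delta_k=\sigma_k-\beta_k\sigma_{k-1}$, and $\delta_k^2\le r_k\le\sigma_k^2-\beta_k^2\sigma_{k-1}^2\le2r_k$.
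\item[(b)] For $0\le a\le b$, we have $\sum_{k=a+1}^b(1-\beta_k^2)\sigma_{k-1}^2\le1+2\sum_{k=a+1}^br_k$.
\item[(c)] If $z_0=0$ and $z_k\le\min\{1,\beta_kz_{k-1}+\eta_k\}$ for $k\ge1$, then $z_k\le2\sigma_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two claims in (a) follow from \eqref{eq:sigma}. The inequalities follow from $0\le\delta_k\le\sigma_k$ and $\sigma_k^2-\beta_k^2\sigma_{k-1}^2=\delta_k(2\sigma_k-\delta_k)$. Summing the last of them gives (b). The bound in (c) is clear if $\sigma_k\ge1/2$. Otherwise $2\sigma_k=2\beta_k\sigma_{k-1}+2\delta_k\ge2\beta_k\sigma_{k-1}+\eta_k$, and induction applies.
\end{proof}

\subsection{Convergence results}
We measure the error by
\[
E_k=\xi(u^k)-\xi^*+\tfrac{L_k}2\|u^k-u^{k-1}\|^2,\qquad\text{so that }E_0=\xi(u^0)-\xi^*.
\]
The following theorem is the main result.

\begin{theorem}\label{thm:main}
Under \eqref{eq:qg}, every monotone run satisfies
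\begin{equation}\label{eq:main1}
E_k\le1.2\,E_0\exp(-\Lambda_k/52),\qquad k\ge0.
\end{equation}
If $\xi_2$ is $\mu$-strongly convex, it also satisfies
\begin{equation}\label{eq:main2}
E_k\le1.2\,E_0\exp\big(-(\Lambda_k+Q_k)/150\big),\qquad k\ge0.
\end{equation}
\end{theorem}

When $L_k\le L$ and $\mu\le L$, the term $Q_k$ alone gives \cite[Theorem 1]{XAC} with $\tau=e^{-\mu/(300L)}$. The term $\Lambda_k$ can be of order $k\sqrt{\mu/L}$.

Monotonicity can be replaced by a condition on the parameters.

\begin{theorem}\label{thm:free}
Assume \eqref{eq:qg}. Consider a run, not necessarily monotone, such that for some $M\ge1$,
\begin{equation}\label{eq:reg}
\delta_{k-1}+\delta_k\le M(1-\beta_k^2),\qquad k\ge1.
\end{equation}
Then $E_k\le1.2\,E_0\exp(-\Lambda_k/(200M))$. If $\xi_2$ is $\mu$-strongly convex and $L_k\equiv L\ge\mu$, the same bound holds with $\Lambda_k+Q_k$ in place of $\Lambda_k$.
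\end{theorem}

The proofs are in Appendices \ref{app:main} and \ref{app:free}. The next corollary shows that acceleration needs no exact formula for the weights. Since $\omega_0$ has no effect on the iterates, we may take it to be zero.

\begin{corollary}\label{cor:acc}
Assume \eqref{eq:qg}, and consider a run with $\omega_0=0$ and $1-\beta_k\ge\max\{\eta_{k-1},\eta_k\}$ for all $k\ge1$. Let $T_k=\sum_{j=1}^k\eta_j$ and $\Gamma_k=\sum_{j=1}^k(1-\beta_j)$. Then
\[
E_k\le1.2\,E_0\exp\Big(-\frac{T_k^2}{3200\,\Gamma_k}\Big),\qquad k\ge1.
\]
\end{corollary}

\begin{proof}
Condition \eqref{eq:reg} holds with $M=2$. Induction in \eqref{eq:sigma} gives $\sigma_j\le1/2$ for $j\ge1$. By the Cauchy--Schwarz inequality, $\beta_1=0$ and Proposition \ref{prop:sigma}(a),
\[
\frac{T_k}2\le\sum_{j=1}^k\delta_j=\sigma_k+\sum_{j=2}^k(1-\beta_j)\sigma_{j-1}
\le\Gamma_k^{1/2}\Big(\sigma_k^2+\sum_{j=2}^k(1-\beta_j^2)\sigma_{j-1}^2\Big)^{1/2}\le\sqrt{2\Gamma_k\Lambda_k}.
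\]
Thus $\Lambda_k\ge T_k^2/(8\Gamma_k)$, and Theorem \ref{thm:free} applies.
\end{proof}

For example, let $(1-\beta_j)/\max\{\eta_{j-1},\eta_j\}$ vary arbitrarily in $[1,A]$ for $j\ge2$. Then $\Gamma_k\le1+2AT_k$. If $L_j\le L$, relative accuracy $\epsilon$ is therefore reached in $O(A\sqrt{L/\mu}\log(2/\epsilon))$ iterations. If re-updates are used, each one adds at most one to $\Gamma_k$.

\begin{remark}
The two HSVM models of \cite{XAC} have quadratic penalties with coefficients $\lambda_2$ and $\lambda_3$, and our results apply with $\mu=\min\{\lambda_2,\lambda_3\}$ when this is positive. Otherwise the objective is still convex, piecewise quadratic and bounded below, so it attains its minimum. For such functions on a polyhedron, Li \cite{Li} proved $\dist(u,U^*)\le c(f+\sqrt f)$, where $f=\xi(u)-\xi^*$ and $c$ is a constant. Hence \eqref{eq:qg} holds for all sufficiently small $\mu$, and \eqref{eq:main1} and Corollary \ref{cor:acc} still apply.
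\end{remark}

\subsection{Matching lower bounds}
The exponent has the right order for each individual sequence of parameters.

\begin{theorem}\label{thm:low}
There are absolute constants $C$ and $\kappa_0$ with the following property. Let $\mu>0$ and $n\ge1$, and let $L_0,\dots,L_n$ and $\omega_0,\dots,\omega_{n-1}$ be any admissible parameters.
\begin{enumerate}
\item[(a)] If all $L_k\ge\kappa_0\mu$, there is a problem \eqref{eq:prob} with $\nabla\xi_1$ Lipschitz and $\xi_2=\frac\mu2\|\cdot\|^2$, and a monotone run with these parameters, such that
\begin{equation}\label{eq:low}
\xi(u^n)-\xi^*\ge\big(\xi(u^0)-\xi^*\big)\exp\big(-C(1+\Lambda_n+Q_n)\big)>0.
\end{equation}
\item[(b)] If all $L_k\ge4\mu$, there is $\lambda\ge\mu$ such that \eqref{eq:low} holds for the run without re-update on $\mathbb R$ with $\xi_1=0$, $\xi_2(u)=\frac\lambda2u^2$ and $u^0=1$.
\end{enumerate}
\end{theorem}

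The proof is in Appendix \ref{app:low}. In the next corollary, $\mathcal R_n$ denotes the supremum of $(\xi(u^n)-\xi^*)/(\xi(u^0)-\xi^*)$ over a class of runs with given admissible parameters, in all dimensions.

\begin{corollary}\label{cor:two}
There are absolute constants $c,C>0$ such that
\[
c(\Lambda_n+Q_n)-1\le\log(1/\mathcal R_n)\le C(1+\Lambda_n+Q_n)
\]
for each of the following classes, in both of which $\xi_2$ is $\mu$-strongly convex:
\begin{enumerate}
\item[(a)] monotone runs with $\nabla\xi_1$ Lipschitz, for any parameters with all $L_k\ge\kappa_0\mu$;
\item[(b)] runs without re-update with $\nabla\xi_1$ $L$-Lipschitz, for $L_k\equiv L\ge4\mu$ and any weights with $\omega_k\le1/(2-\omega_{k-1})$ for $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorems \ref{thm:main} and \ref{thm:low}(a). For (b), write $\eta=\sqrt{\mu/L}$. By \eqref{eq:sigma},
\[
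(1+\eta)\delta_k=\eta(1-\beta_k)+\beta_k\delta_{k-1}.
\]
The condition on the weights reads $\beta_k(1-\beta_{k-1})\le1-\beta_k$. Induction from $\delta_0=0$ gives $\beta_k\delta_{k-1}\le1-\beta_k$ and $\delta_k\le1-\beta_k$. Hence $\delta_{k-1}=\beta_k\delta_{k-1}+(1-\beta_k)\delta_{k-1}\le2(1-\beta_k)$, and \eqref{eq:reg} holds with $M=3$. Now use Theorems \ref{thm:free} and \ref{thm:low}(b).
\end{proof}

\begin{remark}
The condition on the weights in (b) does not involve $\mu$. It covers constant weights, and the weights $j/(j+3)$ with the counter $j$ reset to zero at any prescribed times. In (a), the Lipschitz constant of the hard problem may be much larger than the accepted values $L_k$, as \cite{XAC} permits. We do not claim (a) under the additional requirement that $L_k$ be a global Lipschitz constant.
\end{remark}

\section{Examples}\label{sec:ex}
In this section $L_k\equiv L\ge\mu$ and $\eta=\sqrt{\mu/L}$.

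\subsection{Constant weights}
If $\omega_k\equiv\omega$, then $\sigma_k\to\eta/(\eta+1-\omega)$ and
\[
\frac{\Lambda_k+Q_k}k\to\frac{\eta^2(1-\omega)}{(\eta+1-\omega)^2}+\eta^2 .
\]
The limit is largest at $1-\omega=\eta$. For stronger damping it has the order $\eta^2/(1-\omega)$ of the upper bound in \cite{ADLR}. Corollary \ref{cor:two}(b) shows that, for $L\ge4\mu$, the limit gives the correct order for every $\omega\in[0,1]$.

\subsection{Unit weights with resets}
Suppose the first $k$ iterations form cycles of lengths $n_1,n_2,\dots$, with weight zero at the first step of each cycle and weight one afterwards. At the $j$-th step of a cycle, $\sigma=1-(1+\eta)^{-j}$. By Proposition \ref{prop:sigma}(a), cycle $i$ contributes to $\Lambda_k$ between one half and one times $(1-(1+\eta)^{-n_i})^2$. Thus $\Lambda_k$ has the order of
\[
\sum_i\min\{1,n_i^2\mu/L\}.
\]

\subsection{The role of the re-update}
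In the previous example, take cycles of equal length $n\ge4$, with $\eta=\tan(\pi/n)$, $\xi_1=0$ and $\xi_2(u)=\frac\mu2u^2$. Without re-update, the iterates are
\[
u^k=\cos^k(\pi/n)\cos(k\pi/n)\,u^0 .
\]
Indeed, this sequence solves $(1+\eta^2)u^k=2u^{k-1}-u^{k-2}$, and $u^k=u^{k-1}$ whenever $n$ divides $k$, so the resets have no effect. At these indices $\log(E_0/E_k)=k\log(1+\eta^2)\le k\eta^2$, whereas $\Lambda_k$ is of order $k\eta$. Letting $n$ grow shows that no bound of the form \eqref{eq:main1} holds for all runs. Here all kinetic energy turns back into objective value just before each reset. Monotonicity excludes this resonance.

\section{Conclusions}\label{sec:con}
We determined, up to absolute constants, the worst-case exponent of the PG method with re-update for every admissible sequence of parameters with large $L_k/\mu$. The same exponent governs the method without re-update for a wide class of weights, and it shows that acceleration survives arbitrary variation of the weights within an interval. With re-update, the exponent depends on the weights that are kept, and our results do not predict when re-updates occur. The best constants also remain to be found.

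\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We first reduce the method to three scalar inequalities. Pairing the energy with a product of position and velocity is standard for inertial methods; see \cite{AC}, and \cite{ADLR} for non-unique minimizers.

Let $p^k$ be the projection of $u^k$ onto $U^*$, let $v^k=\sqrt{L_k}(u^k-u^{k-1})$, and put
\[
f_k=\xi(u^k)-\xi^*,\qquad K_k=\tfrac12\|v^k\|^2,\qquad W_k=-\sqrt\mu\,\langle u^k-p^k,v^k\rangle .
\]
Then $E_k=f_k+K_k$. Let $\chi=1$ if $\xi_2$ is $\mu$-strongly convex and $\chi=0$ otherwise.

\begin{lemma}\label{lem:scalar}
Under \eqref{eq:qg}, every run satisfies
\begin{align}
E_{k-1}-E_k&\ge(1-\beta_k^2)K_{k-1}+\chi\eta_k^2K_k,\label{eq:E}\\
W_k&\ge\beta_kW_{k-1}+\eta_k(f_k-K_k-K_{k-1}),\label{eq:W}\\
|W_k|&\le2\sqrt{f_kK_k}\le E_k.\label{eq:CS}
\end{align}
\end{lemma}

\begin{proof}
The function minimized in \eqref{eq:pg} is $(L_k+\chi\mu)$-strongly convex. Together with \eqref{eq:test} and the convexity of $\xi_1$, this gives the standard inequality \cite{BT,XAC}
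\[
\xi(u^k)+\tfrac{L_k+\chi\mu}2\|z-u^k\|^2\le\xi(z)+\tfrac{L_k}2\|z-\hat u^{k-1}\|^2\qquad\text{for all }z.
\]
Note that $\sqrt{L_k}(\hat u^{k-1}-u^{k-1})=\beta_kv^{k-1}$. Taking $z=u^{k-1}$ gives \eqref{eq:E}. In particular $f_k\le E_0$, so \eqref{eq:qg} applies at $u^k$ and gives \eqref{eq:CS}.

Taking $z=p^{k-1}$, dropping $\chi\mu$ and expanding the squares gives
\[
f_k+K_k+\sqrt{L_k}\langle u^{k-1}-p^{k-1},v^k\rangle\le\beta_k^2K_{k-1}-\beta_kW_{k-1}/\eta_k .
\]
The projection is monotone, so $\langle p^k-p^{k-1},v^k\rangle\ge0$. Therefore
\[
-W_k/\eta_k=\sqrt{L_k}\langle u^k-p^k,v^k\rangle\le2K_k+\sqrt{L_k}\langle u^{k-1}-p^{k-1},v^k\rangle .
\]
The last two inequalities imply \eqref{eq:W}.
\end{proof}

\subsection*{Reduction to windows}
We may ignore indices with $E_k=0$. Divide the others into consecutive \emph{windows}, the first starting at $0$. A window starting at $a$ consists of all $k\ge a$ with $E_k\ge0.84E_a$. If $k$ lies in the $N$-th window, then $E_k\le0.84^{N-1}E_0$. Hence, if nonnegative numbers $s_j$ have sum at most $B$ on every window,
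\begin{equation}\label{eq:window}
E_k\le1.2\,E_0\exp\Big(-\frac{0.174}B\sum_{j\le k}s_j\Big).
\end{equation}

Fix a window starting at $a$ and any index $b$ in it. Inequalities \eqref{eq:E}--\eqref{eq:CS} are homogeneous in $(f,K,W)$, so we may assume $E_a=1$. By \eqref{eq:E},
\begin{equation}\label{eq:budget}
D+D'\le\frac4{25},\qquad\text{where }D=\sum_{k=a+1}^b(1-\beta_k^2)K_{k-1},\quad D'=\chi\sum_{k=a+1}^b\eta_k^2K_k .
\end{equation}
So far we have not used monotonicity.

\subsection*{Estimate on one window}
Let $\psi_k=\sigma_k-\frac52W_k$. If $a<k\le b$ and $f_k\ge4/5$, then monotonicity gives $f_{k-1}\ge4/5$, so $K_{k-1},K_k\le1/5$. By \eqref{eq:W} and Proposition \ref{prop:sigma}(a), such $k$ satisfy
\begin{equation}\label{eq:psi}
\psi_k\le\beta_k\psi_{k-1}-\eta_k\sigma_k .
\end{equation}
Let $m$ be the first index in $[a,b]$ with $f_m<4/5$ or $\psi_m\le0$, and let $m=b+1$ if there is none. If $m>a$, then $|W_a|\le2\sqrt{f_a(1-f_a)}\le4/5$, so $\psi_a\le3$. Since $\psi_k>0$ for $a\le k<m$, summing \eqref{eq:psi} gives
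\begin{equation}\label{eq:early}
\sum_{a<k<m}\eta_k\sigma_k\le3 .
\end{equation}
We claim that
\begin{equation}\label{eq:late}
\sigma_k^2\le25K_k\qquad\text{for }m\le k\le b.
\end{equation}
If $f_k<4/5$, then $K_k>0.84-0.8=1/25$ and the claim holds. Otherwise $f_j\ge4/5$ for all $j\in[a,k]$, so $\psi_m\le0$, and \eqref{eq:psi} gives $\psi_k\le0$. Then $\sigma_k\le\frac52W_k\le5\sqrt{K_k}$ by \eqref{eq:CS}.

By Proposition \ref{prop:sigma}(a) and \eqref{eq:late},
\[
\sum_{k=m}^br_k\le1+\sum_{k=m}^{b-1}(1-\beta_{k+1}^2)\sigma_k^2\le1+25D\le5 .
\]
With $r_a\le1$, $r_k\le\eta_k\sigma_k$ and \eqref{eq:early}, we obtain $\sum_{k=a}^br_k\le9$. Now \eqref{eq:window} proves \eqref{eq:main1}.

Finally, let $\chi=1$ and $s_k=r_k+\min\{\eta_k^2,1\}$. We have $s_a\le2$. Since $\sigma_k\ge\eta_k/(1+\eta_k)$, we have $s_k\le3\eta_k\sigma_k$, so the indices $a<k<m$ contribute at most $9$. For the remaining indices, \eqref{eq:late} gives
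\[
\eta_k^2=(\delta_k+\eta_k\sigma_k)^2\le2r_k+50\eta_k^2K_k .
\]
They contribute at most $3(1+25D)+50D'\le15$. Thus \eqref{eq:window} holds with $B=26$, which proves \eqref{eq:main2}. \qed

\section{Proof of Theorem \ref{thm:free}}\label{app:free}
We keep the window and the normalization leading to \eqref{eq:budget}. On the window $|W_k|\le\min\{1,2\sqrt{K_k}\}$, and for $a<k\le b$,
\begin{equation}\label{eq:W2}
W_k\ge\beta_kW_{k-1}+\eta_k(0.84-2K_k-K_{k-1}).
\end{equation}
Define $V(\sigma,W)=(1-\sigma)\min\{\sigma W,W\}$ and $V_k=V(\sigma_k,W_k)$, so that $|V_k|\le1$. We pass from $V_{k-1}$ to $V_k$ in three moves. Write $(\beta,\sigma,W)$ for $(\beta_k,\sigma_{k-1},W_{k-1})$.

First, replace $(\sigma,W)$ by $(\beta\sigma,\beta W)$. The change in $V$ is
\[
\sigma W\big[\beta^2(1-\beta\sigma)-(1-\sigma)\big]\ \text{ if }W\ge0,\qquad
|W|\big[1-\beta-(1-\beta^2)\sigma\big]\ \text{ if }W<0.
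\]
In both cases it is at least $-(1-\beta^2)\sigma|W|$.

Second, increase the first argument from $\beta\sigma$ to $\sigma_k$. The change is nonnegative if $W<0$, and it equals $\beta W\delta_k(1-\sigma_k-\beta\sigma)\ge-r_kW$ if $W\ge0$.

Third, replace $\beta W$ by $W_k$. The slopes of $V(\sigma_k,\cdot)$ lie between $\sigma_k(1-\sigma_k)$ and $1-\sigma_k$. By \eqref{eq:W2}, the change is at least $0.84r_k-\delta_k(2K_k+K_{k-1})$.

Add the three estimates and use $r_k|W|\le r_k/5+5\delta_kK_{k-1}$ and $\sigma|W|\le\sigma^2/5+5K_{k-1}$. This gives
\[
V_k-V_{k-1}\ge0.64\,r_k-\delta_k(2K_k+6K_{k-1})-(1-\beta_k^2)\big(\tfrac15\sigma_{k-1}^2+5K_{k-1}\big).
\]
Let $R=\sum_{k=a+1}^br_k$. By \eqref{eq:reg} and $\delta_bK_b\le1$, we have $\sum_{k=a+1}^b\delta_k(2K_k+6K_{k-1})\le2+6MD$. Summing over $k$ and using Proposition \ref{prop:sigma}(b), we get
\[
0.64R\le4+6MD+\tfrac15(1+2R)+5D .
\]
By \eqref{eq:budget}, $0.24R\le5+0.96M\le6M$. Hence $\sum_{k=a}^br_k\le26M$, and \eqref{eq:window} proves the first claim.

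Now let $\chi=1$ and $\eta_k\equiv\eta\le1$. Multiply \eqref{eq:W2} by $\eta$, sum over $a<k\le b$, and use
\[
\eta(1-\beta_k)|W_{k-1}|\le\eta^2/5+5(1-\beta_k^2)K_{k-1}.
\]
We obtain $0.64\,\eta^2(b-a)\le2\eta+\eta^2K_a+3D'+5D\le3.8$. Thus $\eta^2(b-a+1)\le7$, and \eqref{eq:window} applies to $s_k=r_k+\eta^2$ with $B=33M$. \qed

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

\subsection*{Monotone runs}
We use a maximum of affine functions with one new coordinate per iteration, a device going back to Nemirovski and Yudin \cite{NY}. Here the new coordinates store kinetic energy. This lets the main coordinate slow down without any increase in the objective.

Let $\theta=6/5$; we will use $1<\theta^2<2$. Let $\eps>0$ be a sufficiently small absolute constant, and let $\kappa_0=\eps^{-4}$. Constants in $O(\cdot)$ are absolute and independent of $\eps$. Scaling $\xi$, $\mu$ and all $L_k$ by one factor changes neither the iterates nor the exponent, so we assume $\mu=\eps^2$. Put $L_{n+1}=L_n$, $\omega_n=0$, and
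\[
h_k=(L_k+\mu)^{-1/2},\qquad\alpha_k=\omega_{k-1}L_kh_kh_{k-1},\qquad\gamma_k=(1-\eps h_k^2)\alpha_k .
\]
Since $\alpha_k^2=\beta_k^2(1-\mu h_{k-1}^2)(1-\mu h_k^2)$, we have
\begin{equation}\label{eq:param}
h_k\le\min\{\eps,\eta_k/\eps\},\qquad0\le\gamma_k\le\alpha_k\le\beta_k,\qquad1-\gamma_k^2\le1-\beta_k^2+h_{k-1}^2+h_k^2 .
\end{equation}

\paragraph{Step 1: a scalar system.}
Start from $(x_0,a_0,b_0)=(1,0,0)$. For $1\le k\le n+1$, define
\[
a_k=\frac{\max\{0,\ \gamma_ka_{k-1}+h_k(x_{k-1}-\theta\gamma_kb_{k-1})\}}{1+\theta^2h_k^2},\qquad
b_k=\gamma_kb_{k-1}+\theta h_ka_k,\qquad x_k=x_{k-1}-h_ka_k .
\]
Let $F_k=(a_k-\gamma_ka_{k-1})/h_k$. Then
\begin{equation}\label{eq:F}
F_k=x_{k-1}-\theta b_k\ \text{ if }a_k>0,\qquad x_{k-1}-\theta b_k\le F_k\le0\ \text{ if }a_k=0 .
\end{equation}
Put $S_k=x_k^2+a_k^2+b_k^2$. Expanding the squares and using $a_k(F_k-x_{k-1}+\theta b_k)=0$ gives
\begin{equation}\label{eq:S}
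S_k=x_{k-1}^2+\gamma_k^2(a_{k-1}^2+b_{k-1}^2)-h_k^2\big[F_k^2+(\theta^2-1)a_k^2\big].
\end{equation}

Consider the convex cone $\Omega=\{(x,a,b):\|(x,a,b)\|\le x+b/\theta\}$. Its points satisfy $\|(x,a,b)\|\le6x$. Suppose $(x_{k-1},a_{k-1},b_{k-1})\in\Omega\setminus\{0\}$. Then $x_{k-1}>0$ and $(x_{k-1},0,0)\in\Omega$, so $(x_{k-1},\gamma_ka_{k-1},\gamma_kb_{k-1})\in\Omega$ by convexity. By \eqref{eq:S} and the identity
\[
x_k+b_k/\theta=x_{k-1}+\gamma_kb_{k-1}/\theta>0,
\]
the next point also lies in $\Omega\setminus\{0\}$. By induction,
\begin{equation}\label{eq:cone}
0<x_k\le x_{k-1},\qquad\sqrt{S_k}\le6x_k .
\end{equation}
It follows that $x_{k-1}\le(1+6h_k)x_k$. Both cases of \eqref{eq:F} give $F_k=O(x_k)$ and $b_k>0$ for $k\ge1$.

Let $\zeta_k=\sqrt{a_k^2+b_k^2}/x_k$. The recursion gives $\zeta_k\le\min\{6,\beta_k\zeta_{k-1}+O(h_k)\}$. By \eqref{eq:param} and Proposition \ref{prop:sigma}(c), $\zeta_k=O(\sigma_k/\eps)$. By \eqref{eq:S} and \eqref{eq:param},
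\[
\log\frac{S_{k-1}}{S_k}\le\frac{S_{k-1}-S_k}{x_k^2}=O\big((1-\beta_k^2)\zeta_{k-1}^2+h_{k-1}^2+h_k^2\big).
\]
Summing, and using Proposition \ref{prop:sigma}(b) and \eqref{eq:cone}, we obtain
\begin{equation}\label{eq:slow}
\log(1/x_n^2)=O\big(\eps^{-2}(1+\Lambda_n+Q_n)\big).
\end{equation}

We need one more estimate. For $1\le k\le j\le n+1$, let $B=b_k+\theta(x_k-x_j)$. The inequality $b_i\le(1-\eps h_i^2)b_{i-1}+\theta(x_{i-1}-x_i)$ gives $b_i\le B$ for $k\le i\le j$. It also gives $(1+\eps h_i^2)b_i\le b_{i-1}+2\theta(x_{i-1}-x_i)$. Summing this over $k<i\le j$ and adding $\eps h_k^2b_k\le b_k$ yields $\eps\sum_{i=k}^jh_i^2b_i\le2B$. Hence
\begin{equation}\label{eq:sum}
b_j\le B,\qquad\mu\sum_{i=k}^jh_i^2b_i^2\le2\eps B^2 .
\end{equation}

\paragraph{Step 2: the iterates and the pieces.}
Let $e_0,\dots,e_{n+1}$ be an orthonormal basis of $\mathbb R^{n+2}$. Define
\[
y^k=\sum_{i=k+1}^{n+1}h_ib_ie_i,\qquad u^k=x_ke_0+y^k,\qquad c^k=a_ke_0+b_ke_k,\qquad\phi_k=\tfrac12x_k^2+\mu\|y^k\|^2 ,
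\]
and $u^{-1}=u^0$. Then $u^k-u^{k-1}=-h_kc^k$, so the extrapolated points are $\hat u^k=u^k-\omega_kh_kc^k$. For $1\le k\le n+1$, let
\[
g^k=\frac{c^k-\alpha_kc^{k-1}}{h_k},\qquad
P_k(u)=\phi_{k-1}+\langle g^k,u-u^{k-1}\rangle+\tfrac\mu2\|u-u^{k-1}\|^2 .
\]
The $e_0$-coordinate of $g^k$ is $x_{k-1}-\Delta_k$, where $\Delta_k=x_{k-1}-F_k+\eps h_k\alpha_ka_{k-1}$. Since
\[
h_k\gamma_ka_{k-1}=h_ka_k-h_k^2F_k\le(1/\theta+\theta h_k^2)b_k,
\]
we have $h_k\alpha_ka_{k-1}\le b_k$ for small $\eps$. With \eqref{eq:F}, this gives
\begin{equation}\label{eq:Delta}
0\le x_{k-1}-F_k\le\Delta_k\le(\theta+\eps)b_k .
\end{equation}

\paragraph{Step 3: the active pieces.}
We show that for $0\le j\le n$ and $z\in\{u^j,\hat u^j\}$,
\begin{equation}\label{eq:active}
P_k(z)<P_{j+1}(z)\qquad\text{for all }k\ne j+1 .
\end{equation}
Write $z=u^j-sc^j$. Either $s=0$, or
\begin{equation}\label{eq:s}
s=\omega_jh_j=\frac{\alpha_{j+1}h_{j+1}}{1-\mu h_{j+1}^2}=\gamma_{j+1}h_{j+1}\big(1+O(\eps h_{j+1}^2)\big)=O(\eps).
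\end{equation}
Put $x=x_j-sa_j$, $t_k=x_{k-1}-x$ and $A=\frac12x^2+\mu\|y^j\|^2+\frac\mu2s^2b_j^2$. Separating the $e_0$-coordinate from the others gives
\[
P_k(z)-A=\Delta_kt_k-\tfrac{1-\mu}2t_k^2+N_k ,
\]
where orthogonality yields
\[
\begin{aligned}
N_k&\le-b_k^2+\tfrac32\mu\sum_{i=k}^jh_i^2b_i^2+\mu sh_jb_j^2&&\text{for }k\le j,\\
N_k&=s\,\alpha_{j+1}b_j^2/h_{j+1}&&\text{for }k=j+1,\\
N_k&\le-\tfrac\mu2\sum_{i=j+1}^{k-1}h_i^2b_i^2<0&&\text{for }k\ge j+2.
\end{aligned}
\]

For $k\le j$ we have $t_k\ge x_k-x_j\ge0$. By \eqref{eq:sum} and \eqref{eq:Delta},
\begin{equation}\label{eq:form}
P_k(z)-A\le(\theta+\eps)b_kt_k-\tfrac{1-\mu}2t_k^2-b_k^2+4\eps(b_k+\theta t_k)^2<0 .
\end{equation}
The last inequality holds for small $\eps$, because $b_k>0$ and the form $\theta bt-\frac12t^2-b^2$ is negative definite. It remains to compare the pieces with $k\ge j+1$, and to check that $P_{j+1}(z)\ge A$. There are three cases.

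If $s=0$, then $P_{j+1}(z)=A$. For $k\ge j+2$ we have $t_k\le0$, so $P_k(z)<A$.

Suppose that \eqref{eq:s} holds and $\theta b_{j+1}\le x_j/2$. By \eqref{eq:F}, $a_{j+1}>0$ and $F_{j+1}\ge x_j/2$. Hence
\[
h_{j+1}a_{j+1}-sa_j=h_{j+1}^2F_{j+1}-O(\eps h_{j+1}^3x_j)\ge0 .
\]
Again $t_k\le0$ and $P_k(z)<A$ for $k\ge j+2$. Moreover, $0\le t_{j+1}=sa_j\le h_{j+1}a_{j+1}\le\theta b_{j+1}\le\Delta_{j+1}$, so $P_{j+1}(z)\ge A$.

Suppose finally that \eqref{eq:s} holds and $\theta b_{j+1}>x_j/2$. Then $\gamma_{j+1}b_j=b_{j+1}-\theta h_{j+1}a_{j+1}\ge x_j/3$ for small $\eps$, and $N_{j+1}\ge\gamma_{j+1}^2b_j^2\ge x_j^2/9$. For $k\ge j+1$ we have $t_k\le t_{j+1}=sa_j=O(\eps x_j)$ and $0\le\Delta_k=O(x_j)$. Therefore
\[
P_{j+1}(z)\ge A+x_j^2/9-O(\eps x_j^2),\qquad P_k(z)\le A+O(\eps x_j^2)\quad\text{for }k\ge j+2 .
\]
This proves \eqref{eq:active}.

We also have
\[
P_k(0)=\Delta_kx_{k-1}-\tfrac{1-\mu}2x_{k-1}^2-b_k^2+\tfrac32\mu\sum_{i=k}^{n+1}h_i^2b_i^2<0 ,
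\]
by the estimate \eqref{eq:form} with $x_{k-1}$ in place of $t_k$.

\paragraph{Step 4: the problem.}
Let $\xi_2=\frac\mu2\|\cdot\|^2$. The function $\max_kP_k-\xi_2$ is a maximum of finitely many affine functions. Let $\xi_1$ be its convolution with a smooth, even probability density supported in a small ball. Then $\xi_1$ is convex and $\nabla\xi_1$ is Lipschitz. This convolution preserves affine functions. By Step 3, if the ball is small enough, then $\xi(0)<0$, and $\xi=P_{j+1}$ near both $u^j$ and $\hat u^j$ for $0\le j\le n$. In particular, $\xi(u^j)=\phi_j$ is decreasing and $\xi^*<0$.

Up to a constant, iteration $k$ of \eqref{eq:pg} minimizes $H_k=P_k+\frac{L_k}2\|\cdot-\hat u^{k-1}\|^2$. Its minimizer is $u^k$, because
\[
\nabla H_k(u^k)=g^k-(L_k+\mu)h_kc^k+L_k\omega_{k-1}h_{k-1}c^{k-1}=0 .
\]
The Hessian of $H_k$ is $h_k^{-2}I$, and $L_k\omega_{k-1}^2h_{k-1}^2\ge\gamma_k^2$. With \eqref{eq:S}, this gives
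\[
H_k(u^k)=H_k(u^{k-1})-\tfrac12\|c^k\|^2\ge\phi_{k-1}+\tfrac12\gamma_k^2\|c^{k-1}\|^2-\tfrac12\|c^k\|^2\ge\phi_k=\xi(u^k),
\]
which is the test \eqref{eq:test}. Thus $u^0,\dots,u^n$ is a monotone run with the given parameters.

By \eqref{eq:sum}, $\phi_0=\frac12+O(\eps)\le1$. Since $\xi^*<0<\phi_n\le\phi_0$,
\[
\frac{\xi(u^n)-\xi^*}{\xi(u^0)-\xi^*}\ge\frac{\phi_n}{\phi_0}\ge\frac{x_n^2}2 .
\]
Now \eqref{eq:slow} proves part (a).

\subsection*{Quadratic problems}
We average $\log|u^n|$ over the curvature, as in the logarithmic integrals of Szeg\H o's theory of orthogonal polynomials \cite{Simon}. Take $\lambda=\mu y^2$ with real $y\ne0$, and let $s=iy$. With $w^k=(u^k-u^{k-1})/(\eta_ks)$, the method becomes
\[
u^k=u^{k-1}+\eta_ksw^k,\qquad w^k=\beta_kw^{k-1}+\eta_ksu^k .
\]
Solving these equations gives $u^n=p_n(iy)/\prod_{k=1}^n(1+\eta_k^2y^2)$, where the polynomials $p_k,q_k$ are defined by
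\[
p_0=1,\quad q_0=0,\qquad p_k=p_{k-1}+\eta_ks\beta_kq_{k-1},\qquad q_k=\beta_kq_{k-1}+\eta_ksp_{k-1}.
\]
Put $\tau_k=q_k/p_k$ and $\tau_k'=\beta_k\tau_{k-1}$. Then
\begin{equation}\label{eq:ric}
p_k=(1+\eta_ks\tau_k')p_{k-1},\qquad\tau_k=\frac{\tau_k'+\eta_ks}{1+\eta_ks\tau_k'} .
\end{equation}
If $\re\tau\ge0$ and $\re z>0$, then $1+z\tau\ne0$ and
\[
\re\frac{\tau+z}{1+z\tau}=\frac{(1+|z|^2)\re\tau+(1+|\tau|^2)\re z}{|1+z\tau|^2}\ge0 .
\]
By induction, $p_n$ has no zero with $\re s>0$. Poisson's formula, applied to each linear factor, gives
\[
\log|p_n(c)|=\frac1\pi\int_{\mathbb R}\frac{c}{c^2+y^2}\log|p_n(iy)|\,dy\qquad\text{for }c>0 .
\]
Hence $\int\log|p_n(iy)|\,d\nu(y)=2\log p_n(1)-\log p_n(2)$ for the probability measure
\[
d\nu(y)=\frac{6\,dy}{\pi(1+y^2)(4+y^2)} .
\]
This measure satisfies $\int y^2d\nu=2$ and $\nu(|y|\ge1)=\frac2\pi\arctan\frac12>\frac14$.

Write $t_k=\tau_k(1)$ and $t_k'=\tau_k'(1)$. Since $2\eta_k\le1$, for $s\in\{1,2\}$ the fraction in \eqref{eq:ric} is a nondecreasing function of $\tau_k'$ that maps $[0,1]$ into itself. Induction gives $0\le\tau_k(2)\le\min\{1,2t_k\}$, and Proposition \ref{prop:sigma}(c) gives $t_k\le2\sigma_k$. Thus $\tau_k'(2)-t_k'\le\min\{t_k',1-t_k'\}\le2t_k'(1-t_k')$. Also $t_k-t_k'\ge\eta_k(1-t_k')$ by \eqref{eq:ric}. Consequently,
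\[
\log\frac{1+2\eta_k\tau_k'(2)}{(1+\eta_kt_k')^2}\le4\eta_kt_k'(1-t_k')\le2\big(t_k^2-\beta_k^2t_{k-1}^2\big).
\]
By Proposition \ref{prop:sigma}(b), the sum of the right side over $k\le n$ is at most
\[
2+8\sum_{k=1}^n(1-\beta_k^2)\sigma_{k-1}^2\le10+16\Lambda_n .
\]
Using $\log(1+\eta_k^2y^2)\le\eta_k^2y^2$, we conclude that
\[
\int\log|u^n|\,d\nu(y)\ge-(10+16\Lambda_n+2Q_n).
\]
By \eqref{eq:E}, $|u^n|\le1$ for every $y\ne0$. Hence some $y$ with $|y|\ge1$ satisfies $\log|u^n|\ge-4(10+16\Lambda_n+2Q_n)$. The relative error equals $|u^n|^2$, which proves part (b). \qed

\end{document}
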